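\documentclass[11pt]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{xspace}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}

\newtheorem{fact}{Fact}

\newcommand{\RA}{\textsc{Replay Adaptive}\xspace}
\newcommand{\TR}{\textsc{Tabulated Replay}\xspace}
\newcommand{\OFA}{\textsc{One-fail Adaptive}\xspace}
\newcommand{\Est}{\textsc{Estimate}\xspace}
\newcommand{\Rep}{\textsc{Replay}}
\newcommand{\Swp}{\textsc{Sweep}}

\begin{document}

\title{Unbounded Contention Resolution in $2.147k+O(1)$ Steps with Short Packet Headers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Users of a shared channel must take turns, often without knowing how many they are. If $k$ of them start together, all can be served in time linear in $k$, and the efficiency of the channel is decided by the leading constant. For a radio network without collision detection and with no bound on $k$, Fern\'andez Anta, Mosteiro and Mu\~noz obtained about $7.44k$ steps. No protocol in which all contenders use the same transmission probability can have a constant below $e$.

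We show that the constant can be lowered to $c=2.1461\ldots$, the positive root of $e^{c-1}=c+1$, provided that nodes use the contents of the packets they receive. Our protocol takes $ck+O(k^{3/4}\log k)$ steps with probability $1-\exp(-\Omega(k^{1/6}))$, and its successful packets carry $O(\log k)$ header bits on average. It needs no collision detection, no interference cancellation and no information on $k$. Headers of constant size suffice for $2.147k+O(1)$ steps with high probability. If the messages are pairwise distinct and have at most $2^{\sqrt k}$ bits, a non-constructive variant attains the constant $c$ with no header.
\end{abstract}

\section{Introduction}
\label{s:intro}

This paper is about the time that a batch of $k$ users needs to get through a channel that carries one packet per step. The users know nothing about $k$. When a step carries no packet, a listener cannot tell whether nobody transmitted or several users collided.

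The usual approach is to maintain a common transmission probability and steer it towards the inverse of the number of remaining users. The protocol \OFA of Fern\'andez Anta, Mosteiro and Mu\~noz~\cite{FMM} works in this way. Their main theorem bounds its time by $2(\delta+1)k+O(\log^2k)$ with probability at least $1-2/(1+k)$, where $\delta$ is slightly larger than $e$. Better steering can reduce the constant, but not below $e$. Even with the ideal probability, only about a $1/e$ fraction of the steps succeed.

We go well below $e$ by making use of the failed steps. A user that has transmitted and failed knows that it took part in a collision. When it finally succeeds, it tells the others in which steps it transmitted. Each of these steps is then \emph{replayed}: its participants that are still waiting transmit again, and all other users keep silent. The step is replayed whenever it loses a participant, so the last participant gets the channel alone. We prove that all but $o(k)$ of the original collisions end in a delivery of their own. The resulting time is $(2.1461\ldots+o(1))k$, which corresponds to a throughput of $0.4659\ldots$

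The method requires that nodes read successful packets, whereas \OFA only counts them. Little has to be read. A header of constant size brings the time to $2.147k+O(1)$. If the messages are distinct and not excessively long, the messages themselves can take the place of the header.

\paragraph{Roadmap}
Section~\ref{s:prelim} fixes the model, reviews earlier work and states the results. Section~\ref{s:ra} presents the protocol \RA, whose lemmata are proved in the Appendix. Section~\ref{s:tr} shortens the headers and then removes them. Section~\ref{s:eval} compares the constants, and Section~\ref{s:concl} lists open problems.

\section{Preliminaries}
\label{s:prelim}

We use the channel of~\cite{FMM}. Logarithms written $\log$ are binary, and $[m]=\{1,\dots,m\}$.

\paragraph{The Model:}
Anonymous nodes with private random coins share a one-hop radio network that operates in synchronous \emph{steps}. Only steps are counted, and local computation is free. A node is \emph{active} while it holds an undelivered message. In each step an active node may transmit a \emph{packet}, which consists of its message and possibly some control bits, called the \emph{header}.

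A step with exactly one transmitter is \emph{successful}. All other nodes receive the packet, and the sender learns that its message is delivered and never transmits again. In any other step nothing is received, and listeners cannot distinguish silence from a collision. Collided signals are not stored. The nodes have no bound on the size of the network or on the number of active nodes.

In~\cite{FMM} too, a successful packet is received by all nodes, and \OFA sends packets of the form $\langle x,\mathit{message}\rangle$, where $x$ is the sender. The protocols of~\cite{FMM}, however, would also run on a channel that reports only success or failure. Ours would not, and we claim no constant below $e$ for such a channel.

\paragraph{The Problem:}
In \emph{static $k$-selection}, $k$ nodes become active in the same step. The time of a protocol is the number of steps until all $k$ messages are delivered. All active nodes have a common step counter and have heard the same packets.

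\paragraph{Related Work:}
Bender et al.~\cite{BFHKL} showed that monotone back-off needs superlinear time on a batch, and pointed out that a sawtooth schedule gives linear time. Given an upper bound on $k$, the protocol of~\cite{FM} has leading constant $e+1+\xi$ for any $\xi>0$. Without such a bound, \cite{FMM} obtains the constants $2(\delta+1)>7.43$ for \OFA and $4(1+1/\delta)>14.87$ for a sawtooth protocol. Later work has mostly addressed messages that arrive over time. Examples are the constant throughput without collision detection of Bender, Kopelowitz, Kuszmaul and Pettie~\cite{BKKP}, and the latency bounds of Cai et al.~\cite{CCD}. These results concern orders of growth.

Exact constants have been studied for stochastic arrivals, where the absence of collision detection is called success--failure feedback~\cite{MB}. Tsybakov and Beloyarov~\cite{TB} let a designated station send test packets. Foss, Hajek and Turlikov~\cite{FHT} stabilize every arrival rate below $1/e$ without test packets. Throughput $1/e$ corresponds to the constant $e$, and we know of no published protocol for our channel with a smaller constant.

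With collision detection, the splitting algorithm of Gallager and of Tsybakov and Mikhailov has throughput $0.487$ (see~\cite{G}), or about $2.05$ steps per message. Splitting algorithms already profit from giving the channel to a set that is known to be non-empty. Estimating the size of a batch before resolving it is an idea of Greenberg, Flajolet and Ladner~\cite{GFL} and of Cidon and Sidi~\cite{CS}, and we follow it.

The closest relative of our method is coded random access~\cite{CDR,L,SP}. There a packet points, directly or through a random seed, to the other slots used by its sender. The receiver subtracts the packet from the stored signals of those slots. We borrow the pointers. Subtraction is not available on our channel, so we repeat the slot and pay one step for each repetition. Our description of the process by the sizes of the unresolved slots adapts the analysis of peeling decoders in~\cite{KLS,LS}. We also use the decay technique of~\cite{BGI} for the last few messages, and Newman's sampling argument~\cite{N} to fix random tables.

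\paragraph{Our Results:}
Throughout, $\lambda$ and $c$ are defined by
\[
 e^{\lambda}=\lambda+2,\qquad \lambda>0,\qquad c=\lambda+1 .
\]
Thus $1.146<\lambda<1.1462$. We prove the following bounds for static $k$-selection with unknown $k$. Each holds with probability $1-\exp(-\Omega(k^{1/6}))$ for big enough $k$.
\begin{itemize}
\item An explicit protocol takes $ck+O(k^{3/4}\log k)$ steps, with $O(\log k)$ header bits per successful packet on average (Theorem~\ref{t:main}).
\item For fixed $\varepsilon\in(0,1/2]$, headers of $O(\log(1/\varepsilon))$ bits suffice for $(c+\varepsilon)k$ steps (Theorem~\ref{t:short}).
\item If the messages are pairwise distinct and have at most $2^{\sqrt k}$ bits, then $ck+O(k^{3/4}\log k)$ steps suffice with no header. This protocol uses a table whose existence is shown non-constructively (Theorem~\ref{t:none}).
\end{itemize}
In the form of the main theorem of~\cite{FMM}, we obtain $2.147k+O(1)$ steps with probability at least $1-2/(1+k)$ for every $k$, using headers of constant size (Corollary~\ref{c:all}).

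\section{\RA}
\label{s:ra}

The protocol has three stages, given in Algorithm~\ref{alg}. \Est computes a number $K$ slightly larger than $k$. Then $\Rep(K)$ delivers all but at most $2L$ messages, where
\[
 L=L(K)=\lceil K^{3/4}\rceil .
\]
Finally $\Swp(K)$ delivers the rest. Only the second stage uses headers, and the other two take $o(k)$ steps.

A step of $\Rep(K)$ is either a \emph{trial} or a \emph{replay}. Trials are numbered consecutively. In a trial each active node transmits with probability $\lambda/(K-\sigma)$, where $\sigma$ counts the deliveries of this stage. Each node keeps the list of the trials in which it transmitted, and sends this list as its header. The trials named in a successful packet are put in a queue, of which all active nodes hold identical copies. Queued trials are replayed before any new trial is started.

\begin{algorithm}[t]
\caption{\RA, as run by an active node. The node stops as soon as its own message is delivered.}
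\label{alg}
\small
\DontPrintSemicolon
\SetKwFor{Proc}{procedure}{}{end}
$K\leftarrow\Est$; run $\Rep(K)$; run $\Swp(K)$\;
\Proc{\Est}{
 \For{$w=2,4,8,\dots$}{
  in each of $\lceil w^{2/3}\rceil$ steps, transmit with probability $1/w$\;
  $f\leftarrow$ the fraction of those steps that were successful\;
  in one more step, transmit with probability $1/2$\label{line:half}\;
  \If{$f\ge 1/20$}{
   $y\leftarrow$ the solution $y\ge1$ of $ye^{-y}=\min\{f,1/e\}$\;
   \Return $\lceil wy+(wy)^{3/4}/2\rceil$\;
  }
 }
}
\Proc{$\Rep(K)$}{
 $\sigma\leftarrow0$; $\mathit{queue}\leftarrow\emptyset$; $\Lambda\leftarrow\emptyset$\;
 \While{$K-\sigma>2L(K)$}{
  \eIf{$\mathit{queue}=\emptyset$}{
   $s\leftarrow$ the next trial number\tcp*{trial}
   add $s$ to $\Lambda$ with probability $\lambda/(K-\sigma)$\label{line:coin}\;
  }{
   remove the smallest element $s$ from $\mathit{queue}$\tcp*{replay}
  }
  in the next step, transmit $\langle\Lambda,\mathit{message}\rangle$ if and only if $s\in\Lambda$\;
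  \If{a packet with header $\Lambda'$ is received}{
   $\sigma\leftarrow\sigma+1$; $\mathit{queue}\leftarrow\mathit{queue}\cup(\Lambda'\setminus\{s\})$\;
  }
 }
}
\Proc{$\Swp(K)$}{
 \While{true}{
  \For{$i=1,\dots,\lceil\log K\rceil+1$}{in the next step, transmit with probability $2^{-i}$\;}
 }
}
\end{algorithm}

The intuition for the constant is as follows. The number of participants of a trial is nearly Poisson with mean $\lambda$. An empty trial costs one step. A trial with $j\ge1$ participants should cost $j$ steps, replays included, and deliver one message, that of its last participant. The cost per message should therefore be
\[
 \frac{e^{-\lambda}+\lambda}{1-e^{-\lambda}} .
\]
Our choice of $\lambda$ minimizes this ratio, and the minimum is $c$.

This calculation assumes that the last participant of a trial is not delivered through some other trial first. But a delivery can make several replays succeed, and each of these can make others succeed. If such cascades became large, many trials would compete for the same nodes. The main part of the analysis (Lemma~\ref{l:sub}) uses a potential function to show that they stay small.

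\begin{theorem}
\label{t:main}
In the model of Section~\ref{s:prelim}, for big enough $k$, the following holds with probability at least $1-\exp(-\Omega(k^{1/6}))$. \RA solves static $k$-selection within $ck+O(k^{3/4}\log k)$ steps, and the headers of its successful packets have $O(k\log k)$ bits in total.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:est}, \Est takes $O(k^{2/3})$ steps and returns $K$ with $k\le K\le k+\frac45k^{3/4}$. The number $n$ of nodes still active is then $k-O(k^{2/3})$, so
\begin{equation}
\label{e:range}
 K-L\le n\le K .
\end{equation}
By Lemma~\ref{l:replay}, $\Rep(K)$ takes $cK+O(K^{3/4}\log K)$ steps, meets the bound on the headers, and leaves at most $2L$ active nodes. By Lemma~\ref{l:sweep}, these deliver their messages in $O(L\log K)$ further steps. The failure probabilities of the three lemmata add up to $\exp(-\Omega(k^{1/6}))$.
\qed
\end{proof}

\section{\TR}
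\label{s:tr}

The only random choice in $\Rep$ is made in line~\ref{line:coin}. Suppose that a table $U$ of numbers in $[0,1]$ is part of the protocol, and that each node uses one row $x$ of it. The node joins trial $s$ if and only if $U(x,s)$ is smaller than the probability prescribed for that trial. These probabilities are known to all, so any node that learns $x$ can reconstruct the list $\Lambda$. The packet can therefore be $\langle x,\mathit{message}\rangle$. We call this procedure \TR.

Call a run of $\Rep(K)$ \emph{fast} if its loop ends within
\[
 T(K)=\lceil cK+CK^{3/4}\log K\rceil
\]
steps, where $C$ is the absolute constant of Lemma~\ref{l:replay}. A fast run delivers exactly $K-2L(K)$ messages. To keep $x$ short, we run the procedure on groups of a constant size close to $B$.

\begin{lemma}
\label{l:table}
For every big enough integer $B$ there is a table with $B^3$ rows and $T(B)$ columns with the following property. If $B-L(B)\le n\le B$, and $n$ nodes choose their rows independently and uniformly, then their run of $\Rep(B)$ is fast with probability at least $1-2/B$.
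\end{lemma}

\begin{proof}
Fill the table with independent uniform entries. Let $q_n(U)$ be the probability that the run is not fast, given $U$ and given that the $n$ rows are distinct. Distinct rows of a random table are independent coins. Hence Lemma~\ref{l:replay} gives
\[
 E\Big[\sum_n q_n(U)\Big]\le (L(B)+1)\exp(-\Omega(B^{1/3}))\le 1/B .
\]
Fix a table for which the sum is at most $1/B$. The rows fail to be distinct with probability at most $\binom B2/B^3<1/B$.
\qed
\end{proof}

The entries are only compared with finitely many thresholds, so such a table can be found by a finite search.

\begin{theorem}
\label{t:short}
For every $\varepsilon\in(0,1/2]$ there is a protocol in the model of Section~\ref{s:prelim}, with headers of $O(\log(1/\varepsilon))$ bits, that solves static $k$-selection within $(c+\varepsilon)k$ steps with probability at least $1-\exp(-\Omega(k^{1/6}))$, for all $k\ge k_0(\varepsilon)$.
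\end{theorem}

\begin{proof}
Let $B$ be a big constant. The protocol has four stages.
\begin{enumerate}
\item Run \Est, obtaining $K$.
\item Let $G=\lceil K/(B-L(B)/2)\rceil$. Each active node chooses one of $G$ groups and one row of the table of Lemma~\ref{l:table}, uniformly and independently. Each group in turn gets a window of exactly $T(B)$ steps, in which it runs $\Rep(B)$ with that table. The run is cut off when the window ends.
\item Let $\sigma$ count all deliveries since the end of stage 1. While $K-\sigma>2L(K)$, transmit with probability $\lambda/(K-\sigma)$.
\item Run $\Swp(K)$.
\end{enumerate}
Condition on an outcome of stage 1 as in Lemma~\ref{l:est}, so that~\eqref{e:range} holds. For big enough $k$, stage 2 takes $G\cdot T(B)=(c+O(B^{-1/4}\log B))k$ steps.

The size of a group is binomial with variance at most $B$. For big enough $k$, its mean $n/G$ is within $L(B)/6$ of $B-L(B)/2$. By Chebyshev's inequality, the size lies outside $[B-L(B),B]$ with probability at most $9B^{-1/2}$. By Lemma~\ref{l:table}, the expected number of deliveries in stage 2 is at least
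\[
 G\,(B-2L(B))\,(1-9B^{-1/2}-2/B)\ge(1-O(B^{-1/4}))\,k .
\]
Changing the choices of one node affects at most two groups, so it changes the number of deliveries by at most $2B$. By Fact~\ref{f:conc}(b), at most $\beta k$ nodes remain active, where $\beta=O(B^{-1/4})$, except with probability exponentially small in $k$.

In stage 3 the number $m$ of active nodes satisfies $m>L(K)$ and $m\le K-\sigma\le m+L(K)$. So each step succeeds with probability at least $0.3$, as in~\eqref{e:succ} in the Appendix. By Fact~\ref{f:conc}(a), the stage ends within $\lceil4\beta k\rceil$ steps, again except with exponentially small probability. Stage 4 takes $o(k)$ steps by Lemma~\ref{l:sweep}.

The total is $(c+O(B^{-1/4}\log B))k$. This is at most $(c+\varepsilon)k$ for some $B=O(\varepsilon^{-5})$, and a header has $\lceil3\log B\rceil$ bits.
\qed
\end{proof}

\begin{corollary}
\label{c:all}
There is a protocol with headers of $O(1)$ bits that, for every $k\ge1$, solves static $k$-selection within $2.147k+O(1)$ steps with probability at least $1-2/(1+k)$.
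\end{corollary}

\begin{proof}
Theorem~\ref{t:short} with $\varepsilon=0.0008$ covers all but finitely many $k$. For each remaining $k$, it suffices to show that the protocol finishes with probability one. If stage 1 never ends, line~\ref{line:half} is executed infinitely often, and this delivers all messages with probability one. Stage 2 has finite length. In stages 3 and 4, while some node is active, each step succeeds with probability bounded below in terms of $k$ and $K$.
\qed
\end{proof}

If the messages are distinct, for instance because they name their senders, the message itself can select the row. A fixed table could be bad for a particular set of messages. We avoid this by letting the channel choose among many tables.

\begin{theorem}
\label{t:none}
There exists a protocol in the model of Section~\ref{s:prelim} whose packets consist of the message alone and which has the following property. For big enough $k$ and any $k$ pairwise distinct messages of at most $2^{\sqrt k}$ bits each, it solves static $k$-selection within $ck+O(k^{3/4}\log k)$ steps with probability at least $1-\exp(-\Omega(k^{1/6}))$.
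\end{theorem}

\begin{proof}
The nodes run \Est. They then transmit with probability $1/K$ in each of $t=\lceil K^{2/3}\rceil$ steps. Let $z\in\{0,1\}^t$ be the pattern of successes in these steps, which all active nodes know. Next they run $\Rep(K)$, in which the node with message $\mu$ uses a table entry $U(K,z,\mu,s)$ for trial $s$. Finally they run $\Swp(K)$. All stages except $\Rep$ use private coins. It remains to choose $U$.

Fix $k$ and a set of messages. Let $\mathcal E$ be the event described in Lemma~\ref{l:est}. On $\mathcal E$, the number of active nodes is $k-O(k^{2/3})$ throughout the $t$ extra steps. Hence~\eqref{e:range} holds when $\Rep$ starts. Also, each extra step succeeds with conditional probability $1/e+o(1)$, so each of its two outcomes has conditional probability at most $2/3$. Let $\pi(K,z)$ be the probability that $\mathcal E$ occurs with estimate $K$ and pattern $z$. It does not depend on $U$, and
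\[
 \sum_{K,z}\pi(K,z)^2\le\max_{K,z}\pi(K,z)\le(2/3)^{k^{2/3}} .
\]
When $\pi(K,z)>0$, let $q_U(K,z)$ be the probability, conditioned on $\mathcal E$, $K$ and $z$, that the run of $\Rep(K)$ with table $U$ is not fast.

Now draw all entries of $U$ independently and uniformly. The variables $q_U(K,z)\in[0,1]$ depend on disjoint parts of $U$, so they are independent. Since the messages are distinct, Lemma~\ref{l:replay} bounds their expectations by $\exp(-\Omega(k^{1/3}))$. By Fact~\ref{f:conc}(b), the sum $\sum_{K,z}\pi(K,z)q_U(K,z)$ exceeds its expectation by $\exp(-k^{1/3})$ with probability at most
\[
 2\exp\!\big(-2e^{-2k^{1/3}}(3/2)^{k^{2/3}}\big)=\exp\!\big(-e^{\Omega(k^{2/3})}\big).
\]
There are at most $2^{k(2^{\sqrt k}+1)}=\exp(e^{O(\sqrt k)})$ admissible sets of $k$ messages. For a big enough $k_0$, the union bound over all $k\ge k_0$ and all these sets is less than one. So one table satisfies $\sum_{K,z}\pi(K,z)q_U(K,z)\le\exp(-\Omega(k^{1/3}))$ for all of them. With this table, the claim follows from Lemmas~\ref{l:est} and~\ref{l:sweep}, as in Theorem~\ref{t:main}.
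\qed
\end{proof}

\section{Evaluation}
\label{s:eval}

Our comparison is analytical, and we have run no simulations. Table~\ref{tab} lists the proved leading constants and what each protocol needs.

\begin{table}[t]
\centering
\small
\begin{tabular}{|l|c|l|}\hline
Protocol & Constant & Needs\\ \hline\hline
\textsc{Exp Back-on/Back-off}~\cite{FMM} & $>14.87$ & acknowledgements only\\ \hline
\OFA~\cite{FMM} & $>7.43$ & hearing successes\\ \hline
\textsc{Log-fails Adaptive}~\cite{FM} & $>3.71$ & hearing successes, a bound on $k$\\ \hline
Any fair protocol (lower bound) & $\ge e$ & holds even if $k$ is known\\ \hline\hline
Theorem~\ref{t:main} & $<2.1462$ & $O(\log k)$ header bits on average\\ \hline
Corollary~\ref{c:all} & $2.147$ & $O(1)$ header bits\\ \hline
Theorem~\ref{t:none} (non-constructive) & $<2.1462$ & distinct messages, $\le2^{\sqrt k}$ bits\\ \hline
\end{tabular}
\medskip
\caption{Steps per message as $k\to\infty$, without collision detection.}
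\label{tab}
\end{table}

A protocol is \emph{fair} if in each step, given the past, all active nodes transmit independently with the same probability. The bound $e$ for such protocols is well known, and is remarked on in~\cite{FMM}. With $m\ge2$ active nodes a step succeeds with probability at most $(1-1/m)^{m-1}$. The next delivery therefore takes at least $e(1-1/m)$ steps in expectation, and the batch takes at least $ek-O(\log k)$. Replays escape this bound because the transmitters are selected by their own histories.

The constant $c$ is smaller than that of \OFA by a factor of more than $3.4$, and it is $21\%$ below the limit for fair protocols. It is within $5\%$ of the cost of the classical splitting algorithm, which needs collision detection. These comparisons are asymptotic. We have not optimized the lower-order terms, and we make no claim about performance on small batches.

\section{Conclusions and Open Problems}
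\label{s:concl}

If nodes use the contents of successful packets, static $k$-selection can be solved in $(2.1461\ldots+o(1))k$ steps, without collision detection and without knowledge of $k$. We do not claim that this constant is optimal. Splitting a trial after a failed replay is one natural way to try to lower it. It is also open what can be achieved with one-bit headers when messages may coincide, and whether the table of Theorem~\ref{t:none} has an efficient explicit substitute.

\newpage
\appendix
\section*{Appendix}
\section{Lemmata of the analysis of \RA}

We analyze $\Rep(K)$ first, and then the two short stages. Up to Lemma~\ref{l:replay}, $K$ is big enough, and $\Rep(K)$ is run with independent coins by $n$ nodes, where $K-L\le n\le K$. All hidden constants are absolute. Put
\[
 \Delta=K-n\in[0,L],\qquad m_*=2L-\Delta\in[L,2L],\qquad D=K^{2/3}.
\]
Note that $K/L=o(D)$ and $D\log K=o(L)$.

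The \emph{level} is the number of active nodes. At level $m$ we have $K-\sigma=m+\Delta$, so the run ends when the level reaches $m_*$. For a trial $s$, let $m_s$ be the level at which it takes place and $J_s$ its number of participants. Let
\[
 p_s=\frac{\lambda}{m_s+\Delta},\qquad x_s=m_sp_s\in[\lambda/2,\lambda].
\]
For $L<m\le m_s$ we have $p_s\le\lambda/m$, and hence
\begin{equation}
\label{e:approx}
 (1-p_s)^{m-i}=e^{-mp_s}(1+O(1/L))\qquad(i=1,2).
\end{equation}
Since $xe^{-x}>0.32$ on $[\lambda/2,\lambda]$, the probability that trial $s$ is successful, given the past, is
\begin{equation}
\label{e:succ}
 x_s(1-p_s)^{m_s-1}=x_se^{-x_s}(1+O(1/L))\ge0.3 .
\end{equation}
Only finitely many replays separate two trials, so the run ends with probability one.

The \emph{record} of $s$ is the set of its participants that are still active. A step is \emph{devoted} to $s$ if it is the trial $s$ or a replay of it. The trial is \emph{productive} once a step devoted to it has succeeded. Its record is then empty, so it has only one such step. Hence exactly $n-m_*$ trials become productive. We use the following variables.
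\begin{itemize}
\item $Q_m$ is the number of records of size one when level $m$ begins. Thus $Q_n=0$.
\item $X_m$ is $1$ if the delivery at level $m$ occurs in a trial, and $0$ if it occurs in a replay.
\item $Y_m$ is the number of records that this delivery reduces from size two to size one.
\item $W_m$ is the number of records that this delivery empties, not counting the one to which the step is devoted.
\item $Z$ is the number of records of size at least two at the end of the run.
\end{itemize}
Finally, let $r(x)=x^2e^{-x}$ and $\varphi(x)=r(x)e^{x^4/10}$. For $m_*<m\le n$, put
\[
 R_m=\frac1m\sum_{s:\,m_s\ge m}r(mp_s),\qquad
 \Psi_m=\sum_{s:\,m_s\ge m}\varphi(mp_s).
\]
The quantity $R_m$ will play the role of the mean of $Y_m$, which is the branching rate of the cascades. The potential $\Psi_m$ satisfies $\Psi_m\ge mR_m$.

We need two facts. The first consists of the inequalities of Azuma--Hoeffding and of McDiarmid (see~\cite{McD}).

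\begin{fact}
\label{f:conc}
(a) Let $\xi_1,\dots,\xi_t\in[0,1]$ be adapted to a filtration, and let $\bar\xi_i$ be the conditional expectation of $\xi_i$ given the past. Then $Pr(|\sum_i(\xi_i-\bar\xi_i)|\ge d)\le2\exp(-2d^2/t)$ for $d>0$.

(b) Let $F$ be a function of independent variables that changes by at most $a_i$ when the $i$-th variable is changed. Then $Pr(|F-E[F]|\ge d)\le2\exp(-2d^2/\sum_ia_i^2)$ for $d>0$.
\end{fact}

\begin{fact}
\label{f:calc}
For $0\le x\le\lambda$,
\begin{align}
 \varphi(x)&\le\tfrac32\,xe^{-x},\label{e:a}\\
 x\varphi'(x)&\ge\tfrac{11}4\,\varphi(x)-\tfrac32\,r(x),\label{e:b}\\
 1+x&\le(\lambda+2)(1-e^{-x})+(1-x/\lambda).\label{e:c}
\end{align}
\end{fact}

\begin{proof}
Inequality~\eqref{e:a} holds because $xe^{x^4/10}\le1.15\,e^{0.175}<3/2$. Inequality~\eqref{e:b} is trivial at $x=0$, and for $x>0$,
\[
 \frac{x\varphi'(x)+\frac32r(x)}{\varphi(x)}
 =2-x+\frac25x^4+\frac32e^{-x^4/10}
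 \ge\frac72-x+\frac{x^4}4\ge\frac{11}4 .
\]
Here we used $e^{-u}\ge1-u$, and the fact that $x^4/4-x$ is smallest at $x=1$. In~\eqref{e:c} the left side is linear and the right side is concave. They agree at $x=0$, and also at $x=\lambda$ because $e^\lambda=\lambda+2$.
\qed
\end{proof}

The first lemma holds in every run.

\begin{lemma}
\label{l:book}
The number of steps is at most $\sum_s(1+J_s)-(n-m_*)$. Moreover, for $m_*<m\le n$, we have $X_m=1$ if and only if $Q_m=0$, and
\begin{equation}
\label{e:rec}
 Q_{m-1}=Q_m+X_m-1+Y_m-W_m .
\end{equation}
\end{lemma}

\begin{proof}
A trial $s$ enters the queue only when one of its participants is delivered in a step not devoted to $s$. This happens at most $J_s$ times, and at most $J_s-1$ times if $s$ becomes productive. Each replay removes $s$ from the queue. This proves the first claim.

Right after a step devoted to $s$, the record of $s$ does not have size one. Any later change in the record puts $s$ in the queue. So, between steps, every record of size one is queued. Existing records do not change until the delivery that ends a level. Hence, if $Q_m>0$, a replay succeeds before the queue runs out. If $Q_m=0$, no replay at level $m$ can succeed.

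The successful step thus uses up $1-X_m$ of the $Q_m$ records of size one. It empties $W_m$ others and creates $Y_m$ new ones, which gives~\eqref{e:rec}.
\qed
\end{proof}

The order of the deliveries depends on the records. The next lemma removes this dependence. Define the \emph{level process} as follows. It starts at level $n$, and it chooses between trials and replays as $\Rep(K)$ does. When trial $s$ takes place, a set $V_s\subseteq[m_s]$ is drawn, which contains each element independently with probability $p_s$. At level $m$, the size of record $s$ is $|V_s\cap[m]|$ if $s$ is not yet productive, and $0$ otherwise. A step devoted to $s$ succeeds if and only if this size is one. In that case every other trial $s'$ that is not yet productive and has $m\in V_{s'}$ is queued, and the level drops to $m-1$.

\begin{lemma}
\label{l:level}
The evolution of the level, the queue and the sizes of the records has the same distribution in $\Rep(K)$ as in the level process.
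\end{lemma}

\begin{proof}
We show that both evolutions are Markov chains with the following random transitions. A new trial at level $m$ has a binomial size with parameters $m$ and $\lambda/(m+\Delta)$. When a step devoted to $s$ succeeds at level $m$, every other record of size $j$ loses one element with probability $j/m$, independently. Exactly the records that lose an element in this way are queued.

For $\Rep(K)$ we maintain an invariant. Given the evolution so far and the current set $A$ of active nodes, the records are independent, and each is uniform among the subsets of $A$ of its size. The creation of a record preserves the invariant, and a failed step changes no record. Suppose that a step devoted to a record $\{v\}$ succeeds. By the invariant, $v$ is independent of the other records. Given $v$, each other record of size $j$ contains $v$ with probability $j/m$, independently. Those that contain $v$ are the other trials on the list of $v$. Given which records these are, the records with $v$ deleted are independent uniform subsets of $A\setminus\{v\}$ of their new sizes. This gives the stated transition and restores the invariant.

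For the level process, the invariant is that the sets $V_s\cap[m]$ of the trials that are not yet productive are independent and uniform given their sizes. The same argument applies, with $[m]$ in place of $A$ and the element $m$ in place of $v$.
\qed
\end{proof}

All the variables defined above are functions of this evolution, so we may bound them in the level process.

\begin{lemma}
\label{l:conc}
With probability $1-\exp(-\Omega(K^{1/3}))$, there are at most $4K$ trials and the following inequalities hold, the first two for all integers $m_*\le b<a\le n$:
\begin{align}
 \Big|\sum_{b<m\le a}Y_m-\sum_{b<m\le a}R_m\Big|&\le D,\label{e:Y}\\
 \Big|\sum_{b<m\le a}X_m-\sum_{s:\,b<m_s\le a}x_se^{-x_s}\Big|&\le D,\label{e:X}\\
 \sum_s(1-e^{-x_s})&\le|\{s:J_s\ge1\}|+D,\label{e:N}\\
 Z&\le\sum_s(m_*/m_s)^2+D,\label{e:Z}\\
 \sum_sJ_s&\le\sum_sx_s+D,\label{e:J}\\
 \sum_{m:\,Q_m\le2D}W_m&\le5D\ln K.\label{e:W}
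\end{align}
\end{lemma}

\begin{proof}
Reveal $V_1,V_2,\dots$ one at a time. The sets $V_1,\dots,V_{s-1}$ determine whether trial $s$ takes place, and they determine $m_s$. Fewer than $K$ trials are successful. By~\eqref{e:succ} and Fact~\ref{f:conc}(a), there are therefore more than $4K$ trials with probability at most $e^{-\Omega(K)}$. Below we sum over $s\le4K$, and a trial that does not take place contributes zero.

Each of the counts in \eqref{e:Y}--\eqref{e:Z} is a sum over $s$ of an indicator that depends on $m_s$ and $V_s$. We compute the conditional expectations.

For~\eqref{e:Y}, record $s$ drops from size two to size one at level $m$ exactly when $m$ is the second smallest element of $V_s$. Indeed, $s$ cannot become productive while its size is at least two. So the indicator says that this element exists and lies in $(b,a]$. By~\eqref{e:approx}, its conditional expectation is
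\[
 \sum_{b<m\le\min\{a,m_s\}}(m-1)p_s^2(1-p_s)^{m-2}
 =\sum_{b<m\le\min\{a,m_s\}}\frac{r(mp_s)}m+O(1/L).
\]
The relative error has become an additive one because the left side is at most $1$. Summing over $s$ gives $\sum_{b<m\le a}R_m+O(K/L)$.

For~\eqref{e:X}, the indicator says that $b<m_s\le a$ and $J_s=1$. When $b<m_s\le a$, its conditional expectation is $x_se^{-x_s}+O(1/L)$.

For~\eqref{e:N}, the conditional probability of $J_s\ge1$ is $1-(1-p_s)^{m_s}\ge1-e^{-x_s}$.

For~\eqref{e:Z}, the indicator says that $|V_s\cap[m_*]|\ge2$. Its conditional expectation is at most $(m_*p_s)^2/2\le(m_*/m_s)^2$.

Apply Fact~\ref{f:conc}(a) with $d=D/2$ to each of these $O(K^2)$ sums. Since $K/L=o(D)$, the inequalities \eqref{e:Y}--\eqref{e:Z} all hold except with probability $\exp(-\Omega(K^{1/3}))$.

For $0\le u\le1$, the conditional expectation of $e^{u(J_s-x_s)}$ is at most $\exp(x_s(e^u-1-u))\le e^{\lambda u^2}$. So~\eqref{e:J} fails with probability at most $\exp(-uD+4K\lambda u^2)$. For $u=D/(8\lambda K)$ this is $\exp(-\Omega(K^{1/3}))$.

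For~\eqref{e:W} we use the Markov chain in the proof of Lemma~\ref{l:level}. Given the evolution before level $m$, the variable $W_m$ is binomial with parameters $\max\{Q_m-1,0\}$ and $1/m$. If $Q_m\le2D$, the conditional expectation of $e^{W_m}$ is therefore at most $e^{2(e-1)D/m}\le e^{4D/m}$. Since $\sum_{m=2}^K1/m\le\ln K$, the exponential of the left side of~\eqref{e:W} has expectation at most $e^{4D\ln K}$. By Markov's inequality, \eqref{e:W} fails with probability at most $e^{-D\ln K}$.
\qed
\end{proof}

The next lemma shows that cascades stay small. The mechanism is a negative feedback. When $R_m$ is close to $1$, most deliveries come from replays, so few new trials are started.

\begin{lemma}
\label{l:sub}
If the conclusions of Lemma~\ref{l:conc} hold, then $Q_m\le2D$ for all $m_*\le m\le n$.
\end{lemma}

\begin{proof}
We first show that, for $m_*\le b\le n$,
\begin{equation}
\label{e:imp}
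 \text{if $R_m\le1$ for all $b<m\le n$, then $Q_b\le2D$.}
\end{equation}
Let $a\ge b$ be the smallest level with $Q_a=0$, which exists because $Q_n=0$. We may assume that $a>b$. By Lemma~\ref{l:book}, $X_a=1$ and $X_m=0$ for $b<m<a$. Summing~\eqref{e:rec} and using~\eqref{e:Y}, we get
\[
 Q_b\le1-(a-b)+\sum_{b<m\le a}R_m+D\le D+1\le2D .
\]

It remains to prove that $R_b\le1$ for all $m_*<b\le n$. We use downward induction on $b$. Let $\theta=6/7$. By~\eqref{e:a} and~\eqref{e:X}, $\Psi_n\le\frac32(1+D)\le\theta n$, which settles the case $b=n$.

Now let $b<n$, and assume that $R_m\le1$ for all $m>b$. By~\eqref{e:imp}, $Q_m\le2D$ for all $m\ge b$. Hence $\sum_{m>b}W_m\le5D\ln K$ by~\eqref{e:W}. Let $a>b$ be the smallest level with $\Psi_a\le\theta a$. Thus $\Psi_m>\theta m$ for $b<m<a$.

The function $\varphi''$ is bounded on $[0,\lambda]$. For $m\le m_s$, Taylor's formula and~\eqref{e:b} therefore give
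\[
 \varphi((m-1)p_s)\le\varphi(mp_s)-\frac{11}{4m}\varphi(mp_s)+\frac3{2m}r(mp_s)+O(p_s^2).
\]
Sum this over the trials with $m_s\ge m$, and add the trials of level $m-1$, using~\eqref{e:a}. For $b<m\le a$ we obtain
\[
 \Psi_{m-1}\le\Psi_m-\frac{11}4\cdot\frac{\Psi_m}m
 +\frac32\Big(R_m+\sum_{s:\,m_s=m-1}x_se^{-x_s}\Big)+\sum_{s:\,m_s\ge m}O(p_s^2).
\]
Over all levels, one trial contributes $O(m_sp_s^2)=O(1/L)$ to the error terms. Summing over $b<m\le a$ thus yields
\begin{equation}
\label{e:sum}
 \Psi_b\le\theta a-\frac{11}4\theta(a-b-1)+\frac32S+O(K/L),
\end{equation}
where
\[
 S=\sum_{b<m\le a}R_m+\sum_{s:\,b\le m_s<a}x_se^{-x_s}.
\]
Apply~\eqref{e:Y} to $(b,a]$ and~\eqref{e:X} to $(b-1,a-1]$. Using $X_b\le1$ and then~\eqref{e:rec},
\begin{align*}
 S&\le\sum_{b<m\le a}(X_m+Y_m)+2D+1\\
  &=(a-b)+Q_b-Q_a+\sum_{b<m\le a}W_m+2D+1
  \ \le\ (a-b)+O(D\log K).
\end{align*}
Substituting in~\eqref{e:sum},
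\[
 \Psi_b\le\theta b+(a-b)\Big(\theta-\frac{11}4\theta+\frac32\Big)+O(D\log K)
 =\frac67\,b+O(D\log K).
\]
The hidden constant does not depend on $b$. Since $b>L$ and $D\log K=o(L)$, we get $\Psi_b\le b$. Hence $R_b\le\Psi_b/b\le1$.
\qed
\end{proof}

We can now bound the time of the main stage.

\begin{lemma}
\label{l:replay}
There is an absolute constant $C$ with the following property. Let $K$ be big enough and $K-L\le n\le K$. With probability $1-\exp(-\Omega(K^{1/3}))$, a run of $\Rep(K)$ by $n$ nodes ends within $cK+CK^{3/4}\log K$ steps, it leaves at most $2L$ nodes active, and the headers of its successful packets have $O(K\log K)$ bits in total.
\end{lemma}

\begin{proof}
Assume the conclusions of Lemma~\ref{l:conc}. For $b\ge m_*$, inequality~\eqref{e:X} bounds the number of trials with $b<m_s\le2b$ by $(b+D)/0.3\le7b$. Taking $b=m_*,2m_*,4m_*,\dots$ gives
\begin{equation}
\label{e:dyadic}
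 \sum_s\frac1{m_s}=O(\log K),\qquad\sum_s\Big(\frac{m_*}{m_s}\Big)^2\le14m_* .
\end{equation}
In particular, $Z=O(L)$ by~\eqref{e:Z}.

A trial with $J_s\ge1$ becomes productive, or is counted in some $W_m$, or has a non-empty record at the end. By Lemma~\ref{l:sub} and~\eqref{e:W},
\begin{equation}
\label{e:nonempty}
 |\{s:J_s\ge1\}|\le(n-m_*)+\sum_mW_m+Q_{m_*}+Z\le(n-m_*)+O(L).
\end{equation}
Also, $1-x_s/\lambda=\Delta/(m_s+\Delta)\le L/m_s$. We use \eqref{e:J}, then \eqref{e:c}, and then \eqref{e:N}, \eqref{e:dyadic} and~\eqref{e:nonempty}:
\begin{align*}
 \sum_s(1+J_s)&\le\sum_s(1+x_s)+D\\
 &\le(\lambda+2)\sum_s(1-e^{-x_s})+L\sum_s\frac1{m_s}+D\\
 &\le(\lambda+2)(n-m_*)+O(L\log K).
\end{align*}
By Lemma~\ref{l:book}, the number of steps is at most
\[
 (\lambda+1)(n-m_*)+O(L\log K)\le cK+O(K^{3/4}\log K).
\]
The run leaves $m_*\le2L$ nodes active. The lists of the delivered nodes have at most $\sum_sJ_s=O(K)$ entries in total, and each entry is a number not exceeding $4K$.
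\qed
\end{proof}

The last two lemmata deal with the first and the third stage.

\begin{lemma}
\label{l:est}
For big enough $k$, with probability $1-\exp(-\Omega(k^{1/6}))$, a run of \Est by $k$ nodes takes $O(k^{2/3})$ steps and returns $K$ with $k\le K\le k+\frac45k^{3/4}$.
\end{lemma}

\begin{proof}
The function $\psi(y)=ye^{-y}$ decreases on $[1,\infty)$, with $\psi(4)>0.07$ and $\psi(5)<0.035$. The iterations with $w<k/2$ take $O(k^{2/3})$ steps in total. Throughout them, the number of active nodes is therefore $m=k-O(k^{2/3})$. A step that counts towards $f$ succeeds with conditional probability $q=(m/w)(1-1/w)^{m-1}$. We distinguish three ranges of $w$.

If $w\le\sqrt k$, then $q\le ke^{-(m-1)/\sqrt k}$. So $f=0$ in all these iterations, except with probability $\exp(-\Omega(\sqrt k))$.

If $\sqrt k<w\le k/5$, then $q\le e^{1/w}\psi(m/w)<0.04$, and $f$ is an average over at least $k^{1/3}$ steps. By Fact~\ref{f:conc}(a), $f<1/20$ in all these iterations, except with probability $\exp(-\Omega(k^{1/3}))$.

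If $k/5<w<k/2$, then $q=\psi(k/w)+O(k^{-1/3})$, and $f$ is an average over $\Theta(k^{2/3})$ steps. For any fixed $\zeta>0$, Fact~\ref{f:conc}(a) gives $|f-\psi(k/w)|\le\zeta k^{-1/4}$, except with probability $\exp(-\Omega(k^{1/6}))$.

Suppose that none of these exceptional events occurs. Some power of two satisfies $k/4\le w<k/2$, and if its iteration is reached then $f>1/20$. Hence \Est returns in the third range. The inverse of the decreasing branch of $\psi$ is Lipschitz on $[\psi(6),\psi(3/2)]$, and this interval contains both $f$ and $\psi(k/w)$. For a small enough absolute constant $\zeta$, it follows that $|wy-k|\le k^{3/4}/4$. Therefore
\[
 \big(\tfrac14-o(1)\big)k^{3/4}\le K-k\le\big(\tfrac34+o(1)\big)k^{3/4},
\]
which proves the claim.
\qed
\end{proof}

\begin{lemma}
\label{l:sweep}
Let $K$ be big enough. If at most $2L$ nodes run $\Swp(K)$, then all their messages are delivered within $O(L\log K)$ steps with probability $1-e^{-\Omega(L)}$.
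\end{lemma}

\begin{proof}
Consider a pass of the inner loop that starts with $m$ active nodes, where $1\le m\le2L\le K$. It contains a step $i$ with $2m\le2^i<4m$. If no earlier step of the pass has succeeded, step $i$ succeeds with probability $m2^{-i}(1-2^{-i})^{m-1}\ge\frac14\cdot\frac12$. So, while some node is active, each pass delivers a message with conditional probability at least $1/8$. By Fact~\ref{f:conc}(a), $32L$ passes suffice, except with probability $e^{-\Omega(L)}$.
\qed
\end{proof}

\end{document}
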